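# LOO-PIT dependence by integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dependence among leave-one-out probability integral transform (LOO-PIT) values in regular parametric models. Tesso and Vehtari (2026) found that the conditional covariance of two such values is $n^{-1}f_i^\top\mathcal I^{-1}f_j+O(n^{-3/2})$, where $f_i$ is the parameter gradient of the model CDF at observation $i$ and $\mathcal I$ is the Fisher information. We give a short, self-contained proof. Moving the conditioned observations into the prior reduces LOO-PIT and posterior PIT to the same problem. Integration by parts then linearises both, through an inequality valid for every data set. The proof needs no Bernstein–von Mises theorem, Laplace approximation, maximum likelihood estimate or influence function. It also gives asymptotic uniformity with its rate, and it covers misspecified models.

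## 1 Introduction

A Bayesian model can be checked by asking where each observation falls in the distribution that the model predicts for it. LOO-PIT (Gelfand et al., 1992) makes this prediction from all the other observations, and the resulting values are compared with a uniform sample. Any two predictions share almost all their data, so the values are dependent. This affects the calibration of uniformity tests.

Tesso and Vehtari (2026, Section 3) quantified the dependence. Their main theoretical result, Eqs. (18)–(19) of their paper, says that the covariances are of order $1/n$ and that the leading terms form a matrix whose rank is the number of parameters. They derive it from the Bernstein–von Mises (BvM) theorem, asymptotic normality of the maximum likelihood estimate (MLE), an influence function approximation, and a separate covariance calculation for the influence terms. Completing that route requires moment bounds as well, since convergence in total variation or in distribution does not control a covariance.

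We obtain the covariance directly, in three steps:

1. Integration by parts shows that a PIT value is linear in the average score, up to an explicit error.
2. A standard testing argument and a fourth moment bound show that the error is $O(1/n)$ in $L^2$.
3. Once the conditioned observations are moved into the prior, their PIT values all involve the *same* average score. The covariance follows from Cauchy–Schwarz.

Section 2 fixes notation. Section 3 states and proves the theorem. Section 4 discusses related arguments and the origin of the tools. Section 5 works out a normal example, and Section 6 concludes. The appendix contains two supplements that the main proof does not use.

## 2 Pointwise predictive checking

Let $z_i=(x_i,y_i)$, $i=1,2,\dots$, be i.i.d. from $P_0$, with $y_i$ real. The model is a family of densities $p(y\mid x,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, with respect to a $\sigma$-finite measure that also dominates the true law of $y$ given $x$. The prior is $\pi$. Write $\ell(\theta;z)=\log p(y\mid x,\theta)$, let $F(\theta;z)$ be the model CDF at $y$ given $x$, and put $F_i(\theta)=F(\theta;z_i)$. We write $\mu[g]=\int g\,d\mu$, and $|\cdot|$ is the Euclidean norm of a vector or array.

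**Posterior PIT.** If $\pi_n$ is the posterior given $z_1,\dots,z_n$, then $p_{\mathrm{post},i}=\pi_n[F_i]$.

**LOO-PIT.** If $\pi_{n,-i}$ is the posterior given the same data without $z_i$, then $p_{\mathrm{loo},i}=\pi_{n,-i}[F_i]$.

## 3 Dependence and limiting behaviour of PIT values

Tesso and Vehtari assume a suitably smooth, identifiable model with nondegenerate information and prior mass around the true parameter $\theta_0$. We make these conditions precise as follows. Here $B_0\subset\Theta$ is a closed ball centred at $\theta_0$, and $\mathbb E$ refers to sampling from $P_0$.

**(A1) Smoothness.** On $B_0$, the functions $\ell(\cdot\,;z)$ and $F(\cdot\,;z)$ are $C^3$. Their derivatives of orders one to three are bounded there by a finite $M(z)\ge1$ with $\mathbb EM^4<\infty$.

**(A2) Information.** The score $s_i=\nabla\ell(\theta_0;z_i)$ has mean zero, and $J=-\mathbb E\nabla^2\ell(\theta_0;z_1)$ is positive definite.

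**(A3) Prior.** The measure $\pi$ is finite, and on $B_0$ it has a positive Lipschitz density $w$.

**(A4) Identifiability.** For every $\delta>0$ there are $c>0$ and tests $\phi_m(z_1,\dots,z_m)\in[0,1]$ such that

$$
\mathbb E\phi_m=O(m^{-2}),\qquad
\sup_{|\theta-\theta_0|\ge\delta}\mathbb E\Big[(1-\phi_m)\prod_{k=1}^m\frac{p(y_k\mid x_k,\theta)}{p(y_k\mid x_k,\theta_0)}\Big]=O(e^{-cm}).
$$

For a well-specified model, (A4) asks no more than the usual identifiability hypothesis of the BvM theorem (van der Vaart, 1998, Theorem 10.1). That hypothesis provides tests of $\theta_0$ against $|\theta-\theta_0|\ge\delta$ whose errors tend uniformly to zero. Take one such test, on $k$ observations, with both errors at most $1/4$. Apply it to $b=\lfloor m/k\rfloor$ disjoint blocks and reject when the average result exceeds $1/2$. By Hoeffding's inequality both errors are now at most $e^{-b/8}$, and the second expectation in (A4) is at most the Type II error.

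Define

$$
f_i=\nabla F_i(\theta_0),\qquad V=J^{-1}\,\mathbb E[s_1s_1^\top]\,J^{-1},\qquad Z_n=\frac1{\sqrt n}\sum_{k=1}^nJ^{-1}s_k .
$$

Then $Z_n$ has covariance $V$ and converges in distribution to $\mathcal N(0,V)$. In a regular well-specified model, $J=\mathbb E[s_1s_1^\top]=\mathcal I(\theta_0)$, so $V=\mathcal I^{-1}(\theta_0)$.

**Theorem 1.** *Assume (A1)–(A4), and let $u_i$ denote either $p_{\mathrm{post},i}$ or $p_{\mathrm{loo},i}$.*

*(a) We have $u_i=F_i(\theta_0)+n^{-1/2}f_i^\top Z_n+R_i$ with $\mathbb E|R_i|=O(n^{-1})$. In particular, $\mathbb E|u_i-F_i(\theta_0)|=O(n^{-1/2})$.*

*(b) Fix a finite set $A$ of indices. For almost every $z_A=(z_k)_{k\in A}$ and all $i,j\in A$,*

$$
\operatorname{Cov}(u_i,u_j\mid z_A)=\frac1n f_i^\top Vf_j+O(n^{-3/2}),\tag{1}
$$

*where the implied constant may depend on $z_A$.*

*(c) The leading terms in (1) are the entries of $n^{-1}\mathcal FV\mathcal F^\top$, where $\mathcal F$ has rows $f_1^\top,\dots,f_n^\top$. This matrix has rank at most $\min(n,p)$. Its rank is $p$ if $V$ is nonsingular and the $f_i$ span $\mathbb R^p$.*

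With $A=\{i,j\}$ and $V=\mathcal I^{-1}(\theta_0)$, parts (b) and (c) are Eqs. (18)–(19) of Tesso and Vehtari. They condition on the ideal PIT values $F_i(\theta_0)$. Together with the covariate $x_i$, on which $f_i$ also depends, this value determines $y_i$ almost surely. Section 5 shows that the conditioning cannot be dropped.

### 3.1 A PIT value is almost linear in the score

Consider a sample of size $m$ and its posterior $\pi_m$ under any prior satisfying (A3). Put

$$
h=\theta-\theta_0,\qquad L(\theta)=\frac1m\sum_{k=1}^m\{\ell(\theta;z_k)-\ell(\theta_0;z_k)\},
$$

so that $d\pi_m\propto e^{mL}d\pi$. Let $\bar s$ and $\bar M$ be the sample averages of $s_k$ and $M(z_k)$. Let $K=\mathbb EM$, and let $\lambda$ be the smallest eigenvalue of $J$. Fix $\delta>0$ so small that $B=\{|h|\le2\delta\}$ lies in $B_0$ and $2\delta\le\min\{1,\lambda/(2K)\}$.

All errors will be measured by the sampling fluctuation and the posterior tail mass,

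$$
\varepsilon=m^{-1/2}+|\bar s|+|\nabla^2L(\theta_0)+J|+|\bar M-K|,\qquad \tau=\pi_m(|h|>\delta).
$$

Constants $C$ may depend on the model, $P_0$ and the prior, but not on $m$ or the sample.

**Lemma 2.** *For every sample whose posterior exists, and every $z$,*

$$
\big|\pi_m[F(\cdot\,;z)]-F(\theta_0;z)-\nabla F(\theta_0;z)^\top J^{-1}\bar s\big|\le C\,M(z)\,(\varepsilon^2+\tau).
$$

*Proof.* Let $\psi$ be a Lipschitz function on $\mathbb R^p$ that vanishes outside $B$. The gradient of $\psi we^{mL}$ has Lebesgue integral zero, so

$$
\pi_m[\psi\nabla L]=-\frac1m\,\pi_m[\nabla\psi+\psi\nabla\log w].\tag{2}
$$

Fix a Lipschitz cutoff $\chi:\mathbb R^p\to[0,1]$ equal to $1$ for $|h|\le\delta$ and to $0$ outside $B$. Taking $\psi=\chi$ and $\psi=\chi h_a$, $a=1,\dots,p$, gives

$$
\big|\pi_m[\chi\nabla L]\big|+\big|\pi_m[\chi\,h^\top\nabla L]\big|\le C/m\le C\varepsilon^2.\tag{3}
$$

On $B$, where $|h|\le1$, Taylor's theorem gives

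$$
Jh=\bar s-\nabla L+r,\qquad |r|\le|\nabla^2L(\theta_0)+J|\,|h|+\bar M|h|^2\le\varepsilon|h|+K|h|^2.\tag{4}
$$

Take the inner product with $h$. Since $K|h|\le\lambda/2$, we get $\lambda|h|^2\le2\varepsilon|h|+\frac\lambda2|h|^2-h^\top\nabla L$. Using $2\varepsilon|h|\le\frac\lambda4|h|^2+\frac4\lambda\varepsilon^2$, this becomes

$$
\frac\lambda4|h|^2\le\frac4\lambda\varepsilon^2-h^\top\nabla L\qquad\text{on }B.\tag{5}
$$

Multiply by $\chi$ and integrate. By (3),

$$
\pi_m[\chi|h|^2]\le C\varepsilon^2.\tag{6}
$$

Now write $g=F(\cdot\,;z)$ and $f=\nabla g(\theta_0)$. Expanding $g$ to first order and substituting for $h$ from (4), we have on $B$

$$
g-g(\theta_0)-f^\top J^{-1}\bar s=-f^\top J^{-1}\nabla L+\rho,\qquad|\rho|\le CM(z)(\varepsilon^2+|h|^2).
$$

By (3) and (6), the integral of the left side against $\chi\,d\pi_m$ is at most $CM(z)\varepsilon^2$ in absolute value. Since $0\le g\le1$, its integral against $(1-\chi)\,d\pi_m$ is at most $\tau+CM(z)\varepsilon\tau$ in absolute value. Finally, $\varepsilon\tau\le\varepsilon^2+\tau$. ∎

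**Lemma 3.** $\mathbb E(\varepsilon^2+\tau)^2=O(m^{-2})$.

*Proof.* An average of $m$ centred i.i.d. variables with finite fourth moment has fourth moment $O(m^{-2})$. Hence $\mathbb E\varepsilon^4=O(m^{-2})$. As $\tau^2\le\tau$, it remains to bound $\mathbb E\tau$.

If $\varepsilon\le1$, then $|\nabla L|\le K+1$ on $B$, so $mL\ge-(K+1)$ for $|h|\le\delta/m$. The normalising constant $\pi[e^{mL}]$ is then at least $m^{-p}/C$. With the tests from (A4), it follows that

$$
\tau\le\mathbf 1\{\varepsilon>1\}+\phi_m+Cm^p\int_{|h|>\delta}(1-\phi_m)e^{mL}\,d\pi .
$$

Taking expectations gives $\mathbb E\tau\le\mathbb E\varepsilon^4+O(m^{-2})+O(m^pe^{-cm})=O(m^{-2})$. ∎

### 3.2 Marginal uniformity

*Proof of Theorem 1(a).* Apply Lemma 2 with $z=z_i$, either to the full sample or to the sample without $z_i$. By Lemma 3 and Cauchy–Schwarz, the error has mean absolute value $O(n^{-1})$. For the full sample, $J^{-1}\bar s=n^{-1/2}Z_n$. Removing $z_i$ changes $\bar s$ by $(\bar s-s_i)/(n-1)$, which is $O(n^{-1})$ in $L^2$. Both claims follow because $f_i$ and $Z_n$ are bounded in $L^2$. ∎

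For a well-specified continuous model, $F_i(\theta_0)$ is uniform on $(0,1)$. Both kinds of PIT value therefore converge to the uniform distribution at rate $n^{-1/2}$ in the 1-Wasserstein distance.

The expansion can also be written with the MLE. At a consistent root $\hat\theta_n$ of $\nabla L=0$, (5) gives $|h|\le C\varepsilon$ with probability tending to one. Then (4) gives $\sqrt n(\hat\theta_n-\theta_0)=Z_n+O_P(n^{-1/2})$.

### 3.3 Covariances depend on sample size and model dimension

*Proof of Theorem 1(b) and (c).* Condition on $z_A$. The other $m=n-|A|$ observations remain i.i.d. from $P_0$. By Bayes' rule, $\pi_n$ is the posterior of these $m$ observations under the prior

$$
\prod_{k\in A}p(y_k\mid x_k,\theta)\,\pi(d\theta).
$$

For $i\in A$, the same is true of $\pi_{n,-i}$ with the factor $k=i$ omitted.

These priors do not depend on $n$, and they satisfy (A3) for almost every $z_A$. Indeed, each new factor is positive and Lipschitz on $B_0$ by (A1). The total mass is finite almost surely, because its integral over the responses in the product is $\pi(\Theta)$.

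Lemmas 2 and 3 therefore give, for every $i\in A$ and both kinds of PIT,

$$
u_i=F_i(\theta_0)+f_i^\top J^{-1}\bar s+R_i',\qquad\mathbb E[(R_i')^2\mid z_A]=O(n^{-2}),
$$

where $\bar s$ is the average score of the observations outside $A$. Given $z_A$, both $F_i(\theta_0)$ and $f_i$ are constants, and $J^{-1}\bar s$ has covariance exactly $V/m$. The linear terms thus contribute

$$
\frac1mf_i^\top Vf_j=\frac1nf_i^\top Vf_j+O(n^{-2}).
$$

By Cauchy–Schwarz, each of the three covariances involving a remainder is $O(n^{-3/2})$. This proves (1).

For (c), the rank of $\mathcal FV\mathcal F^\top$ is that of the $n\times p$ matrix $\mathcal FV^{1/2}$. This equals the rank of $\mathcal F$ when $V$ is nonsingular. ∎

### 3.4 Misspecified models

The proof used only (A1)–(A4), and never required $P_0$ to belong to the model. It therefore applies with $\theta_0$ equal to the Kullback–Leibler minimiser $\theta^*$. Then $V$ is the sandwich covariance, and the limit $F_i(\theta^*)$ need not be uniform. The likelihood ratio weighting in (A4) is the one used for misspecified models by Kleijn and van der Vaart (2012). Appendix A.1 verifies (A4) under Wald-type conditions.

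## 4 Related methods

### 4.1 Expansions of posterior expectations

That posterior expectations are asymptotically linear in the score is classical, and our contribution is the short route to (1). Ibragimov and Khas'minskii (1973) obtained moment limit theorems for Bayes estimators. For a scalar parameter, Gusev (1975, 1976) expanded these estimators and their moments to higher orders.

Johnson (1970) expanded posteriors by Laplace's method. Giordano and Broderick (2023, Theorem 1) give an expansion of this kind for data-dependent integrands such as $F_i$, allowing misspecification. They assume four derivatives of the log-likelihood and the prior. Their error bound holds in probability, so it does not by itself yield (1). Lemmas 2 and 3 supply the mean square bound without approximating the shape of the posterior.

### 4.2 Integration by parts and testing

Woodroofe (1992) and Weng (2010) derived posterior expansions from Stein's identity. The closest precedent we know for Lemma 2 is the argument that bounds the distance between the mean and the mode of a strongly log-concave density. It uses the two identities behind (3), without a cutoff; see Hansen and Tong (2026, Appendix D.1). Rosa (2026) combines posterior integration by parts with a smooth cutoff to prove quantitative BvM theorems, and also uses the identity to study posterior bias.

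We use these ideas, but centre at the fixed point $\theta_0$ and use the population curvature $J$. As a result, (5) holds for every sample, with no mode to locate and no concavity to establish.

The bound on $\mathbb E\tau$ is the testing argument of Schwartz (1965), and amplifying a test over blocks is standard (van der Vaart, 1998, Chapter 10). Moving finitely many observations into the prior is a familiar way to handle improper priors (e.g., Giordano and Broderick, 2023, footnote 3). Here it replaces the influence function calculation.

## 5 A normal example

Take $y_i\sim\mathcal N(\theta,1)$ with $\theta_0=0$ and a $\mathcal N(0,1)$ prior. Let $\Phi$ be the standard normal CDF, so that $f_i=-\Phi'(y_i)$.

**The conditioning matters.** Here

$$
p_{\mathrm{loo},i}=\Phi\Big(\frac{e_i}{\sqrt{1+1/n}}\Big),\qquad e_i=y_i-\frac1n\sum_{k\ne i}y_k.
$$

For $i\ne j$, the pair $(e_i,e_j)$ is jointly normal with covariance $-(n+2)/n^2$. Thus $\mathbb E[p_{\mathrm{loo},j}\mid e_i]$ decreases in $e_i$, and the unconditional covariance of the two LOO-PIT values is negative. The leading term $f_if_j/n$ in (1) is positive, so (1) is false without the conditioning.

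**The term of order $1/n$.** With $\bar y$ the sample mean,

$$
p_{\mathrm{post},i}=\Phi\Big(\frac{y_i-n\bar y/(n+1)}{\sqrt{1+1/(n+1)}}\Big)
=\Phi(y_i)-\Phi'(y_i)\,\bar y+\frac12\Phi''(y_i)\Big(\frac1n+\bar y^2\Big)+O_P(n^{-3/2}).
$$

The intermediate expansion in Eq. (10) of Tesso and Vehtari omits the $\bar y^2$ term, which has the same order as the $1/n$ term. This does not affect (1). Appendix A.2 proves a corrected expansion, together with their formula for the difference between LOO-PIT and posterior PIT.

## 6 Conclusion

The covariance formula for LOO-PIT and posterior PIT, including its $O(n^{-3/2})$ remainder, follows from Taylor's theorem, integration by parts and a basic tail bound. The same argument gives the marginal limit and the sandwich form under misspecification. As in the original derivation, the dimension $p$ is fixed. For hierarchical models whose dimension grows with $n$, the dependence of the constants on $p$ would have to be tracked.

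## Appendix A Supplementary derivations

### A.1 Tests under misspecification

Put $\Delta_\theta(z)=\ell(\theta;z)-\ell(\theta_0;z)$. Suppose that $\Theta$ is compact, $\Delta_\theta(z)$ is continuous in $\theta$, $\mathbb E\sup_\theta|\Delta_\theta|^4<\infty$, and $\mathbb E\Delta_\theta<0$ for $\theta\ne\theta_0$. Then (A4) holds, by Wald's covering argument.

*Proof.* By dominated convergence, each $\theta\ne\theta_0$ has a neighbourhood $U$ for which $g_U=\sup_{\theta'\in U}\Delta_{\theta'}$ has negative mean. Cover $\{|\theta-\theta_0|\ge\delta\}$ by finitely many such $U$, and choose $c>0$ with $\mathbb Eg_U<-2c$ for all of them. Reject when the sample average of some $g_U$ exceeds $-c$. By the fourth moment bound, this has probability $O(m^{-2})$. Otherwise, every likelihood ratio in (A4) is at most $e^{-cm}$. ∎

### A.2 The trace and self-influence terms

For either the full or the LOO posterior, write $\langle g\rangle=\pi_m[\chi g]/\pi_m[\chi]$, where $m=n$ or $m=n-1$. Let $\bar\theta_n=\langle\theta\rangle$ for the full posterior.

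**Proposition 4.** *Under (A1)–(A4), $\bar\theta_n=\theta_0+n^{-1/2}Z_n+O_P(n^{-1})$, and for fixed $i$,*

$$
p_{\mathrm{post},i}=F_i(\bar\theta_n)+\frac1{2n}\operatorname{tr}\{\nabla^2F_i(\theta_0)J^{-1}\}+O_P(n^{-3/2}),\tag{7}
$$

$$
p_{\mathrm{loo},i}=p_{\mathrm{post},i}-\frac{f_i^\top J^{-1}s_i}{n-1}+O_P(n^{-3/2}).\tag{8}
$$

The numerator in (8) is the self-influence term $c_i$ of Tesso and Vehtari, with the MLE and the observed information replaced by their limits. Under misspecification the trace term involves $J^{-1}$, where they write $V$.

*Proof.* From the proof of Lemma 3, $\varepsilon=O_P(n^{-1/2})$ and $\tau=O_P(n^{-2})$. Also $\pi_m[\chi]\ge1-\tau$ and $|\pi_m[F_i]-\langle F_i\rangle|\le\tau$, so we may work with $\langle F_i\rangle$. By (6), $\langle|h|^2\rangle=O_P(n^{-1})$. Averaging (4) and using (3) gives the claim about $\bar\theta_n$.

**Higher posterior moments.** Let $\psi$ be Lipschitz on $B$ with $|\psi|\le2$. Apply (2) to $\chi\psi$. Since $\nabla\chi=0$ for $|h|<\delta$,

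$$
\langle\psi\nabla L\rangle=-\frac1m\langle\nabla\psi+\psi\nabla\log w\rangle+O_P(n^{-3}).\tag{9}
$$

The choices $\psi=|h|h_a$ give $\langle|h|\,h^\top\nabla L\rangle=O_P(n^{-3/2})$. Multiplying (5) by $|h|$ and averaging then gives $\langle|h|^3\rangle=O_P(n^{-3/2})$.

Next put $v=h-\langle h\rangle$. The choices $\psi=v_a$ in (9) give $\langle\nabla L\,v^\top\rangle=-I_p/m+O_P(n^{-3/2})$. By (4), the left side equals $-J\langle vv^\top\rangle+\langle rv^\top\rangle$, and $\langle rv^\top\rangle=O_P(n^{-3/2})$ by Hölder's inequality. Therefore

$$
\langle vv^\top\rangle=\frac1mJ^{-1}+O_P(n^{-3/2}).\tag{10}
$$

**Trace term.** Expand $F_i$ to second order about $\bar\theta_n$ and average. The linear term vanishes and the remainder is $O_P(n^{-3/2})$. Now (10) and $\nabla^2F_i(\bar\theta_n)=\nabla^2F_i(\theta_0)+O_P(n^{-1/2})$ give (7).

**Self-influence term.** Let the brackets refer to the LOO posterior. The full posterior is obtained by reweighting it with $q(\theta)=p(y_i\mid x_i,\theta)/p(y_i\mid x_i,\theta_0)$, so

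$$
p_{\mathrm{post},i}-p_{\mathrm{loo},i}=\frac{\langle F_iq\rangle-\langle F_i\rangle\langle q\rangle}{\langle q\rangle}+O_P(n^{-2}).
$$

On $B$ we have $F_i=F_i(\theta_0)+f_i^\top h+O(|h|^2)$ and $q=1+s_i^\top h+O(|h|^2)$, with constants depending only on $z_i$. The numerator is thus $f_i^\top\langle vv^\top\rangle s_i+O(\langle|h|^3\rangle)$, and the denominator is $1+O_P(n^{-1/2})$. Applying (10) with $m=n-1$ gives (8). ∎
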